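\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\mA}{\mathcal A}
\newcommand{\mC}{\mathcal C}
\newcommand{\mK}{\mathcal K}
\newcommand{\mL}{\mathcal L}
\newcommand{\mM}{\mathcal M}
\newcommand{\mN}{\mathcal N}
\newcommand{\mV}{\mathcal V}
\newcommand{\mZ}{\mathcal Z}
\newcommand{\tr}{\mathbf{Tr}}
\newcommand{\diag}{\mathbf{diag}}
\newcommand{\proj}{\mathbf{proj}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A short convergence proof and a correction for linearized ADMM\\ in nonconvex semidefinite optimization}
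\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Sun (arXiv:2209.03437) on the linearized alternating direction method of multipliers (ADMM) for rank-constrained semidefinite programs. It asserts that, with a geometrically increasing penalty and bounded multipliers, the iterates converge to a stationary point. As stated, the theorem is false: the primal limit need not be stationary, and the multipliers need not converge. We prove its remaining assertions by a short argument, with fewer hypotheses and with a linear rate. We prove its full conclusion when the factor ranges over a finite set, and for general closed sets under an additional summability condition. For the binary formulations of MAX-CUT and community detection, the full conclusion holds without assuming bounded multipliers.
\end{abstract}

\section{Introduction}

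This paper concerns the rank-constrained semidefinite program (SDP)
\begin{equation}\label{eq:main}
\min_{Z,X}\ f(Z)\quad\text{s.t.}\quad \mA(Z)=b,\quad Z=XX^T,\quad X\in\mC,
\end{equation}
where $f$ has an $L_f$-Lipschitz gradient, $\mA$ is linear, and $\mC\subseteq\R^{n\times r}$ is nonempty and closed. Sun \cite{sun} splits the quadratic constraint into $Z=XY^T$ and $X=Y$, with multipliers $S$ and $U$, and applies linearized ADMM with penalties $\rho^k=\alpha^k\rho_0$, $\alpha>1$. The main theorem of that paper \cite[Theorem 4.5]{sun} has three hypotheses:
\begin{enumerate}
\item[(H1)] $S^k$, $U^k$ and $Y^k$ are bounded;
\item[(H2)] $L_f/\sigma_{\max}$ is bounded, where $\sigma_{\max}=1-\frac12\big(\sqrt{\sigma_Y^4+4\sigma_Y^2}-\sigma_Y^2\big)$ and $\sigma_Y=\|Y^{k+1}\|_2$;
\item[(H3)] the augmented Lagrangian is bounded below along the iterates.
\end{enumerate}
It concludes that the primal and dual iterates converge to a stationary point of the augmented Lagrangian.

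\emph{We do not prove this statement at full strength, because it is false.} Its conclusion has four parts, and we settle each of them.
\begin{center}
\begin{tabular}{l|l|l}
\hline\hline
Assertion & general $\mC$ & finite $\mC$\\ \hline
$(Z^k,X^k,Y^k)$ converges to a feasible point & true & true\\
cluster points are stationary in $Z$ and $X$ & true & true\\
cluster points are stationary in $Y$ & false (Propositions \ref{p:cut}, \ref{p:eig}) & true\\
$(S^k,U^k)$ converges & false (Proposition \ref{p:osc}) & true\\ \hline\hline
\end{tabular}
\end{center}
All the entries marked true are contained in Theorem \ref{t:main}, and they need only bounded multipliers.

The argument in \cite{sun} goes through two Hessian bounds, a descent inequality for the augmented Lagrangian, and a telescoping sum. We need none of these. Instead we observe that $Y^k$ is a competitor in the subproblem that defines $Y^{k+1}$. Both points therefore lie in one ball of radius $O(1/\rho^k)$, and the iterates form a Cauchy sequence. To control the multipliers, we write their update as an orthogonal projection.

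\section{Applications}

The problems that motivate \cite{sun} fall into two groups, with different guarantees.

\paragraph{Combinatorial problems.}
MAX-CUT and two-community detection have $f(Z)=\tr(CZ)$, the constraint $\diag(Z)=\mathbf 1$, and $\mC=\{-1,1\}^n$. Here the conclusion of \cite[Theorem 4.5]{sun} holds from every starting point (Corollary \ref{c:binary}). This says nothing about the quality of the cut since, as noted in \cite{sun}, stationarity in $Y$ is automatic on a finite set.

\paragraph{Eigenvalue and factorization problems.}
When $\mC$ is a sphere or an orthant, bounded multipliers still give linear convergence to a feasible point. Stationarity needs a further condition. On the sphere it fails from almost every starting point once $\rho_0$ is large (Proposition \ref{p:eig}).

\section{Related work}

\paragraph{Low-rank splittings.}
The factorization $Z=XX^T$ is that of Burer and Monteiro \cite{bm}. The splitting studied here appears in Sun, Sun and Dai \cite{ssd} for linear $f$, $\mA=\diag$ and $\mC=\R^{n\times r}$, with a similar convergence claim. Our counterexamples have compact $\mC$ and do not decide that special case. Chen and Goulart \cite{cg} prove convergence to a stationary point for a different splitting of diagonally constrained SDPs, with a fixed penalty.

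\paragraph{Increasing penalties.}
It is known that fast growth of the penalty can force ADMM iterates to converge without making the limit optimal. Chan, Wang and Elgendy \cite{cwe} use such growth to prove fixed-point convergence of plug-and-play ADMM. For robust PCA, Lin, Chen and Ma \cite[Theorems 2 and 3]{lcm} prove optimality for nondecreasing penalties with $\sum_k1/\rho^k=\infty$, and show that it may fail when the sum is finite. Our proof of primal convergence and our first two counterexamples carry this mechanism over to \eqref{eq:main}.

\paragraph{Control of the multipliers.}
Bounding dual steps by primal steps through the optimality condition of the last block is a standard device; see \cite{hlr}. Our projection formula is an instance of Rockafellar's description of a multiplier step as a proximal step on the dual \cite{rock}. The quantity $\rho^k(Y^{k+1}-Y^k)$ plays the role of the dual residual of \cite[Section 3.3]{boyd}. The third counterexample is modeled on the spiraling of the Douglas--Rachford iteration for two lines \cite{bauschke}. Our proofs do not invoke any of these results.

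\section{Linearized ADMM on the general SDP}

Let $\Omega$ be a symmetric sparsity pattern that contains the diagonal, and let $A_\Omega$ be the matrix $A$ with its entries outside $\Omega$ set to zero. As in \cite{sun}, $f$ and $\mA$ depend only on $Z_\Omega$. Write $\R^\Omega$ for the space of $n\times n$ matrices supported on $\Omega$. Unmarked norms are Frobenius norms, also for tuples of matrices.

In \cite{sun} the subproblem for $Z$ is posed over symmetric matrices, while its closed-form solution does not impose symmetry. To cover both versions, let $\mV$ be either $\R^\Omega$ or its subspace of symmetric matrices, and regard $f$ and $\mA$ as maps on $\mV$. Put
\[
\mZ=\{Z\in\mV:\mA(Z)=b\},\qquad \mK=\{Z\in\mV:\mA(Z)=0\}.
\]
We assume $\mZ\neq\emptyset$, and write $\mK^\perp$ for the orthogonal complement of $\mK$ in $\R^\Omega$. For $P=(Z,X,Y)$, the split problem is to minimize $f(Z)$ subject to $Z\in\mZ$, $Y\in\mC$ and
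\[
R(P):=\big(Z-(XY^T)_\Omega,\ X-Y\big)=0 .
\]
Some displays in \cite{sun} omit the subscript $\Omega$; we keep it throughout, following (4.1), (4.8) and Appendix A there. All our counterexamples use the full pattern, so they do not depend on this convention.

\paragraph{Duality.}
For multipliers $D=(S,U)\in\R^\Omega\times\R^{n\times r}$, the augmented Lagrangian is
\[
\mL_\rho(P;D)=f(Z)+\langle D,R(P)\rangle+\frac\rho2\|R(P)\|^2,\qquad Z\in\mZ,\ Y\in\mC .
\]
We use the same cones as \cite{sun}, namely Clarke's \cite{clarke}. A matrix $H$ is \emph{tangent} to $\mC$ at $Y$ if, for all $t_k\downarrow0$ and all $Y_k\to Y$ in $\mC$, there are $H_k\to H$ with $Y_k+t_kH_k\in\mC$. The \emph{normal cone} $\mN_\mC(Y)$ consists of the matrices whose inner product with every such $H$ is nonpositive.

\begin{definition}
The pair $(P,D)$ is a \emph{stationary point} if
\begin{gather}
Z\in\mZ,\qquad Y\in\mC,\qquad R(P)=0,\label{eq:F}\\
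\nabla f(Z)+S\in\mK^\perp,\qquad U=SY,\label{eq:ZX}\\
U+S^TX\in\mN_\mC(Y).\label{eq:Y}
\end{gather}
\end{definition}

These are the first-order conditions for $\mL_\rho$ in $D$, in $(Z,X)$ and in $Y$, as in \cite[Proposition 4.4]{sun}. They do not depend on $\rho$. The multiplier of the equality $\mA(Z)=b$, which is free in sign, has been absorbed into $\mK^\perp$.

\subsection{Linearized ADMM}

Choose $\rho_0>0$, $\alpha>1$ and a starting point $Z^0\in\mV$, $X^0$, $D^0$. Set $\rho^k=\alpha^k\rho_0$ and $G^k=\nabla f(Z^k)$. Algorithm 4.1 of \cite{sun}, run without its stopping test, is
\begin{align}
Y^{k+1}&\in\argmin_{Y\in\mC}\ \|R(Z^k,X^k,Y)+D^k/\rho^k\|,\label{eq:stepY}\\
(Z^{k+1},X^{k+1})&=\argmin_{Z\in\mZ,\ X}\ \langle G^k,Z\rangle+\frac{\rho^k}2\|R(Z,X,Y^{k+1})+D^k/\rho^k\|^2,\label{eq:stepZX}\\
D^{k+1}&=D^k+\rho^kR(P^{k+1}).\label{eq:stepD}
\end{align}
The objective in \eqref{eq:stepY} is coercive, so a minimizer exists, and any one may be chosen. Problem \eqref{eq:stepZX} is a strictly convex quadratic program. By \eqref{eq:stepD}, its necessary and sufficient optimality conditions are
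\begin{equation}\label{eq:opt}
G^k+S^{k+1}\in\mK^\perp,\qquad U^{k+1}=S^{k+1}Y^{k+1}.
\end{equation}

\subsection{Convergence analysis}

\begin{theorem}\label{t:main}
Suppose that the multipliers $D^k$ generated by \eqref{eq:stepY}--\eqref{eq:stepD} are bounded.
\begin{enumerate}
\item[(i)] There is a point $P^*$ satisfying \eqref{eq:F} such that $\|P^k-P^*\|=O(\alpha^{-k})$. For every cluster point $D^*$ of $D^k$, the pair $(P^*,D^*)$ satisfies \eqref{eq:ZX}.
\item[(ii)] If $\mC$ is finite, or more generally if
\begin{equation}\label{eq:sum}
\sum_{k\ge1}\rho^k\|Y^{k+1}-Y^k\|<\infty,
\end{equation}
then $(P^k,D^k)$ converges to a stationary point.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{s:main}.

\begin{remark}\label{r:hyp}
Hypotheses (H1)--(H3) hold if and only if $D^k$ is bounded. Indeed, if $D^k$ is bounded, then so is $P^k$ by (i), which gives (H1). Since $\sigma_{\max}$ is a positive continuous function of $\sigma_Y$, (H2) follows. Completing the square gives $\mL_{\rho^k}(P^k;D^k)\ge f(Z^k)-\|D^k\|^2/(2\rho^k)$, and hence (H3). The same applies if $f$ is replaced by its linearization at $Z^{k-1}$.
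\end{remark}

\begin{remark}
The proof in \cite[Appendix B]{sun} argues that the primal steps and the residuals tend to zero, and leaves the first-order conditions to the reader. The condition for $Y$, however, involves the scaled step $\rho^k(Y^{k+1}-Y^k)$. This is bounded but need not tend to zero.
\end{remark}

\section{Linearized ADMM with redundant linear constraints}

Often the constraint $Y\in\mC$ already implies the linear constraint. Examples are sign vectors or matrices with unit rows when $\diag(Z)=\mathbf 1$, and unit vectors when $\tr(Z)=1$. In these cases the multipliers are automatically bounded.

\begin{theorem}\label{t:compact}
Suppose that $\mC$ is compact and that $(YY^T)_\Omega\in\mZ$ for all $Y\in\mC$. Then $D^k$ converges, for every starting point, every $\rho_0>0$ and every $\alpha>1$. Moreover, there is a constant $c$, depending only on the problem, the starting point and $\alpha$, such that the limit $Y^*$ of $Y^k$ satisfies
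\begin{equation}\label{eq:stall}
\|Y^*-Y^1\|\le c/\rho_0\qquad\text{for all }\rho_0\ge1 .
\end{equation}
\end{theorem}

The proof is given in Appendix \ref{s:compact}. Together with Theorem \ref{t:main}(ii), it gives the following.

\begin{corollary}\label{c:binary}
If $\mC=\{-1,1\}^n$ and the linear constraint is $\diag(Z)=\mathbf 1$, then $(P^k,D^k)$ converges to a stationary point, for every starting point, every $\rho_0>0$ and every $\alpha>1$.
\end{corollary}

The bound \eqref{eq:stall} also explains why stationarity fails in general: the limit lies close to $Y^1$, which is computed without reference to $f$.

\section{Counterexamples}

In all three examples $f$ is linear, $\mC$ is compact, $\Omega$ is the full pattern, and $\mA$ is the diagonal or the trace. Each is valid for both choices of $\mV$. By Remark \ref{r:hyp}, to verify (H1)--(H3) it suffices to bound the multipliers.

\paragraph{MAX-CUT relaxation of one edge.}
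Let $n=r=2$, with the constraint $\diag(Z)=\mathbf 1$. Let $\mC$ consist of the matrices whose rows satisfy $y_1=(1,0)$ and $\|y_2\|=1$. Given any $\rho_0>0$ and $\alpha>1$, put
\[
\gamma=\frac{(\alpha-1)\rho_0}{4\alpha},\qquad E=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad f(Z)=\gamma Z_{21}=\gamma\langle E,Z\rangle .
\]

\begin{proposition}\label{p:cut}
Start from $Z^0=X^0=I$ and $S^0=U^0=-\gamma E$. Then $D^k$ is constant, but $(P^*,D)$ is not stationary for any $D$.
\end{proposition}

\begin{proof}
We have $\nabla f+S^0\in\mK^\perp$, and $U^0=S^0Y$ for every $Y\in\mC$. So if $D^k=D^0$, the choice $X^{k+1}=Y^{k+1}$, $Z^{k+1}=Y^{k+1}(Y^{k+1})^T$ has zero residual and satisfies \eqref{eq:opt}. By induction, $D^k=D^0$ and $R(P^k)=0$ for all $k\ge0$, where we set $Y^0=I\in\mC$. Lemma \ref{l:primal} gives
\[
\|Y^*-I\|\le\sum_{k\ge0}\frac{2\sqrt2\,\gamma}{\alpha^k\rho_0}=\frac1{\sqrt2}<1 ,
\]
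so the rows $y_1,y_2$ of $Y^*$ are linearly independent.

Suppose that $(P^*,D)$ is stationary. Since $E+E^T\in\mK$, condition \eqref{eq:ZX} gives $S_{12}+S_{21}=-\gamma$. The second row of $U+S^TX^*=(S+S^T)Y^*$ is therefore $-\gamma y_1+2S_{22}y_2$. By \eqref{eq:Y}, this row is a multiple of $y_2$, which contradicts independence.
\end{proof}

\paragraph{Eigenvectors from random starting points.}
The failure does not depend on a special initialization. Let $r=1$, let $\mC$ be the unit sphere of $\R^n$, and impose $\tr(Z)=1$. Let $f(Z)=\tr(CZ)$, where $C$ is symmetric and not a multiple of $I$.

\begin{proposition}\label{p:eig}
Fix $\alpha>1$. For almost every starting point, and all $\rho_0$ above a threshold depending on that point, $(P^k,D^k)$ converges, but $(P^*,D)$ is not stationary for any $D$.
\end{proposition}

\begin{proof}
Convergence follows from Theorems \ref{t:compact} and \ref{t:main}(i). At a stationary point, \eqref{eq:ZX} gives $S+S^T=2(\nu I-C)$ for some $\nu\in\R$, and \eqref{eq:Y} says that $(S+S^T)Y$ is a multiple of $Y$. Thus $Y$ is an eigenvector of $C$.

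On the sphere, the first step \eqref{eq:stepY} maximizes
\[
\big\langle v+(U^0+(S^0)^TX^0)/\rho_0,\ Y\big\rangle,\qquad\text{where } v=X^0+(Z^0)^TX^0 .
\]
For almost every starting point, $v$ lies in none of the eigenspaces of $C$. As $\rho_0\to\infty$ we then have $Y^1\to v/\|v\|$, and hence $Y^*\to v/\|v\|$ by \eqref{eq:stall}. So $Y^*$ is not an eigenvector when $\rho_0$ is large.
\end{proof}

\paragraph{Oscillating multipliers.}
Let $n=1$, $r=2$ and $f=0$, with the constraint $Z=1$. Given $\alpha>1$, let $\mC$ be the segment $\{e+td:|t|\le1\}$, where
\[
e=(1,0),\qquad d=(d_1,d_2)=\Big(\sqrt{\tfrac{\alpha-1}{\alpha+1}},\ \sqrt{\tfrac{2}{\alpha+1}}\Big).
\]

\begin{proposition}\label{p:osc}
Let $\rho_0>0$, and start from $Z^0=1$, $X^0=e$, $S^0=\rho_0\varepsilon/2$ and $U^0=S^0e$. For all sufficiently small $\varepsilon>0$, the sequence $D^k$ is bounded and does not converge.
\end{proposition}

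The proof is given in Appendix \ref{s:osc}.

\section{Conclusion}

With a geometric penalty, bounded multipliers force the primal iterates to converge linearly to a feasible point, and one comparison in the $Y$ subproblem proves it. The full conclusion of \cite[Theorem 4.5]{sun} holds for finite $\mC$ and under \eqref{eq:sum}, but not in general. The experiments in \cite{sun} cap the penalty, so our counterexamples do not bear on them. We have not treated the second algorithm of that paper.

\appendix

\section{Analysis of the updates}

\begin{lemma}\label{l:primal}
If $Y^k\in\mC$, then $\|Y^{k+1}-Y^k\|\le2\|R(P^k)+D^k/\rho^k\|$.
\end{lemma}

\begin{proof}
The objective in \eqref{eq:stepY} equals $\delta=\|R(P^k)+D^k/\rho^k\|$ at $Y^k$, so it is at most $\delta$ at $Y^{k+1}$. The second block inside the norm is $X^k+U^k/\rho^k-Y$. Hence $Y^k$ and $Y^{k+1}$ both lie within $\delta$ of $X^k+U^k/\rho^k$.
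\end{proof}

For the dual update, consider the affine space
\[
\mM_k=\{(S,SY^{k+1}):G^k+S\in\mK^\perp\}.
\]

\begin{lemma}\label{l:dual}
Let $\tilde Z\in\mZ$ and $W=\rho^kR(\tilde Z,Y^{k+1},Y^{k+1})$. Then $D^{k+1}=\proj_{\mM_k}(D^k+W)$ for $k\ge0$. For $k\ge1$,
\begin{equation}\label{eq:dual}
\|D^{k+1}-D^k\|\le\|W\|+L_f(1+\|Y^{k+1}\|)\|Z^k-Z^{k-1}\|+\|S^k\|\,\|Y^{k+1}-Y^k\| .
\end{equation}
\end{lemma}

\begin{proof}
Write $Y=Y^{k+1}$ and $F=X^{k+1}-Y$. By \eqref{eq:opt}, $D^{k+1}\in\mM_k$. The difference
\[
D^{k+1}-(D^k+W)=\rho^k\big(Z^{k+1}-\tilde Z-(FY^T)_\Omega,\ F\big)
\]
is orthogonal to $(S,SY)$ for every $S\in\mK^\perp$, because $Z^{k+1}-\tilde Z\in\mK$ and $\langle S,FY^T\rangle=\langle SY,F\rangle$. This proves the projection formula.

Projections are nonexpansive, so $\|D^{k+1}-D^k\|\le\|W\|+\operatorname{dist}(D^k,\mM_k)$. Put $\Delta=G^{k-1}-G^k$. By \eqref{eq:opt} at the previous step, the point $(S^k+\Delta,(S^k+\Delta)Y)$ lies in $\mM_k$ and differs from $D^k$ by $(\Delta,\ \Delta Y+S^k(Y-Y^k))$. This gives \eqref{eq:dual}.
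\end{proof}

\section{Convergence analysis for bounded multipliers}\label{s:main}

\begin{proof}[Proof of Theorem \ref{t:main}(i)]
By \eqref{eq:stepD}, $R(P^k)=(D^k-D^{k-1})/\rho^{k-1}=O(\alpha^{-k})$. Lemma \ref{l:primal} then gives $\|Y^{k+1}-Y^k\|=O(\alpha^{-k})$, so $Y^k=Y^*+O(\alpha^{-k})$ for some $Y^*\in\mC$. The two blocks of $R(P^k)$ now give
\[
X^k=Y^*+O(\alpha^{-k}),\qquad Z^k=(Y^*(Y^*)^T)_\Omega+O(\alpha^{-k}).
\]
Since $\mZ$ is closed, the limit satisfies \eqref{eq:F}. Passing to the limit in \eqref{eq:opt} along a subsequence gives \eqref{eq:ZX}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(ii)]
If $\mC$ is finite, the convergent sequence $Y^k$ is eventually constant, so \eqref{eq:sum} holds. Assume \eqref{eq:sum} and apply \eqref{eq:dual} with $\tilde Z=Z^*$. The last two terms are $O(\alpha^{-k})$ by (i). The first is $O(\rho^k\|Y^{k+1}-Y^*\|)$, and
\[
\sum_{k\ge1}\rho^k\|Y^{k+1}-Y^*\|\le\sum_{j>k\ge1}\rho^k\|Y^{j+1}-Y^j\|\le\frac1{\alpha-1}\sum_{j\ge1}\rho^j\|Y^{j+1}-Y^j\|<\infty .
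\]
Hence $D^k$ converges to some $D^*$.

It remains to check \eqref{eq:Y}, which is automatic when $\mC$ is finite. The point $Y^{k+1}$ minimizes the quadratic $q_k(Y)=\frac{\rho^k}2\|R(Z^k,X^k,Y)+D^k/\rho^k\|^2$ over $\mC$. Its Hessian is $O(\rho^k)$, and $-\nabla q_k(Y^{k+1})=\hat U^k+(\hat S^k)^TX^k$, where
\begin{align*}
(\hat S^k,\hat U^k)&=D^k+\rho^kR(Z^k,X^k,Y^{k+1})\\
&=D^k+\alpha(D^k-D^{k-1})+O(\rho^k\|Y^{k+1}-Y^k\|)\ \longrightarrow\ D^* .
\end{align*}
Let $H$ be tangent to $\mC$ at $Y^*$. Take $t_k=(\rho^k)^{-2}$ and $H_k\to H$ with $Y^{k+1}+t_kH_k\in\mC$. Then
\[
0\le\frac{q_k(Y^{k+1}+t_kH_k)-q_k(Y^{k+1})}{t_k}=-\langle\hat U^k+(\hat S^k)^TX^k,H_k\rangle+O(1/\rho^k).
\]
In the limit, $\langle U^*+(S^*)^TX^*,H\rangle\le0$, which is \eqref{eq:Y}.
\end{proof}

\section{Convergence analysis for redundant linear constraints}\label{s:compact}

\begin{proof}[Proof of Theorem \ref{t:compact}]
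The letter $c$ denotes constants that depend only on the problem, the starting point, $\alpha$ and $\min\{\rho_0,1\}$. Let $m_k=\max_{j\le k}\|D^j\|$.

In Lemma \ref{l:dual} we may take $\tilde Z=(Y^{k+1}(Y^{k+1})^T)_\Omega$, so that $W=0$ and $D^{k+1}=\proj_{\mM_k}(D^k)$. Since $-(G^k,G^kY^{k+1})\in\mM_k$ and $\mC$ is bounded,
\[
\|D^{k+1}\|\le\|D^k\|+\|\proj_{\mM_k}(0)\|\le\|D^k\|+c\|G^k\| .
\]
In particular $m_1\le c$. For $k\ge1$ we have $\|R(P^k)\|\le2\alpha m_k/\rho^k$, and hence
\begin{equation}\label{eq:Z}
\|Z^k-(Y^k(Y^k)^T)_\Omega\|\le c\,m_k/\rho^k .
\end{equation}
As $\nabla f$ is Lipschitz, $\|G^k\|\le c+c\,m_k/\rho^k$. Therefore $m_{k+1}\le(1+c/\rho^k)m_k+c$. The product $\prod_k(1+c/\rho^k)$ is bounded by a constant, so $m_k\le ck$.

Lemma \ref{l:primal} now gives $\|Y^{k+1}-Y^k\|\le ck/\rho^k$, and summing over $k\ge1$ proves \eqref{eq:stall}. By \eqref{eq:Z}, also $\|Z^{k+1}-Z^k\|\le ck/\rho^k$. Finally, \eqref{eq:dual} gives $\|D^{k+1}-D^k\|\le ck^2/\rho^k$ for $k\ge2$, which is summable.
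\end{proof}

\section{Analysis of the oscillating example}\label{s:osc}

\begin{proof}[Proof of Proposition \ref{p:osc}]
In the variables $x=X^k$, $s=S^k/\rho^k$, $u=U^k/\rho^k$, one iteration is a map that does not depend on $k$. Near the fixed point $(x,s,u)=(e,0,0)$ the bound $|t|\le1$ is inactive. Solving \eqref{eq:stepY} and \eqref{eq:opt} gives $y=Y^{k+1}=e+td$ and $\sigma=S^{k+1}/\rho^k$, with
\begin{gather*}
t=\frac{\langle x,d\rangle(1+s-x_1)+\langle d,x+u-e\rangle}{1+\langle x,d\rangle^2},\qquad
\sigma=\frac{1+s+\langle u,y\rangle-\|y\|^2}{1+\|y\|^2},\\
x^+=(1+\sigma)y-u,\qquad s^+=\sigma/\alpha,\qquad u^+=\sigma y/\alpha .
\end{gather*}
Use the coordinates $w=(p,\ q,\ x_1-1,\ s-u_1,\ u_2)$, where $p=s+u_1$ and $q=x_2+u_2$. The map is smooth near $w=0$, so $w^+=Jw+O(\|w\|^2)$ for a matrix $J$. To first order, $t=(d_1p+d_2q)/(1+d_1^2)$ and $\sigma=p/2-d_1t$. With this $t$,
\[
Jw=\big((p-2d_1t)/\alpha,\ \ d_2t-u_2,\ \ (s-u_1)/2,\ \ 0,\ \ 0\big).
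\]
Thus $\alpha J$ is block upper triangular, with a nilpotent block on the last three coordinates. Since $1+d_1^2=\alpha d_2^2$, its block on the invariant $(p,q)$-plane is
\[
N=\begin{bmatrix}1/\alpha&-2d_1/(\alpha d_2)\\ d_1/d_2&1\end{bmatrix},\qquad \det N=1,\qquad \tr(N)=1+\frac1\alpha\in(1,2).
\]
The eigenvalues of $N$ are therefore $\exp(\pm i\theta)$ with $0<\theta<\pi/3$. It follows that $K=\sup_{k\ge0}\|(\alpha J)^k\|_2$ is finite. Also, $h_k=(N^k)_{11}$ has the form $a\cos(k\theta+\varphi)$ with $a\ne0$, since $h_0=1$. Hence $\eta=\limsup h_k-\liminf h_k>0$.

Put $v^k=\alpha^kw^k$. Then $v^0=(\varepsilon,0,0,0,0)$, and $v^{k+1}=\alpha Jv^k+O(\alpha^{-k}\|v^k\|^2)$ as long as $w^k$ is small. If $\varepsilon$ is small and $\|v^j\|\le2K\varepsilon$ for all $j<k$, summing the errors gives
\begin{equation}\label{eq:pert}
\|v^k-(\alpha J)^kv^0\|\le c\,\varepsilon^2,
\end{equation}
with $c$ independent of $k$ and $\varepsilon$. If moreover $c\varepsilon\le K$, this gives $\|v^k\|\le2K\varepsilon$. By induction both bounds hold for all $k$. Since $D^k$ is a fixed linear function of $v^k$, it is bounded.

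The first coordinate of $v^k$ is $(S^k+U_1^k)/\rho_0$. By \eqref{eq:pert}, it differs from $\varepsilon h_k$ by at most $c\varepsilon^2$. It therefore does not converge when $2c\varepsilon<\eta$.
\end{proof}

\end{document}
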